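\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\wn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\head}[1]{\bigskip\noindent #1 .- }
\begin{document}

\title{The cost of approximate controllability from rest\\
for subcritical focusing heat equations\\ in several space dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract: We consider $\partial_tu-\Delta u=|u|^{p-1}u+h\cdot1_\omega$ in a smooth bounded domain of $\R^n$, with zero initial and boundary data, where $n\ge2$, $p>1$ and $(n-2)p<n+2$. We prove approximate controllability in every time and from every non-empty open set $\omega$. For $n\ge4$, the cost of reaching an $H_0^1$ target with error $\varepsilon$ in $L^2$ is at most a power of $1/\varepsilon$, although it is exponential for the linear equation. The same bound holds for $n=3$ if the target vanishes in a fixed neighbourhood of a suitable finite set of boundary points.

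\section{Introduction and main results}

We show that a focusing power makes approximate controllability from rest much cheaper than it is for the linear heat equation. The proof has three ingredients. The first is a family of self-similar solutions made of many peaks of alternating sign on an expanding circle. We call them rings. A ring is unstable, and we use this to make it disappear at a prescribed time, leaving a prescribed mass near a prescribed point. The second is a fixed point argument. It selects the masses so that polynomially many rings reproduce a given trajectory with an exponentially small error. The third is a relay: the control builds one generation of rings, and each generation builds the next. A generation advances by a distance $R$ in a time of order $R^2$, so the domain can be crossed in an arbitrarily short time.

\bigskip

Let $\Omega\subset\R^n$ be a bounded connected open set with smooth boundary, let $\omega\subset\Omega$ be open and non-empty, and let $T>0$. The Dirichlet problem for $\partial_tu-\Delta u+g(u)=h\cdot1_\omega$ is approximately controllable when $g$ is globally Lipschitz \cite{FPZ}. This remains true when $g(s)=o(|s|\ln^{3/2}|s|)$, provided that $g'$ obeys a growth condition and one bounded trajectory exists \cite{FCZ2}. It fails in general for dissipative nonlinearities growing like $|s|\ln^q|s|$ with $q>2$ \cite{FCZ2}. Null controllability has recently been obtained for $g(s)=\pm s\ln^q(2+|s|)$, with $1<q<2$ in \cite{LB} and $q=2$ in \cite{CEM}.

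For the linear equation with a bounded potential, the cost of approximating an $H_0^1$ target is at most $e^{C/\varepsilon}$ \cite{P1}, and an exponential of a power of $1/\varepsilon$ cannot be avoided \cite{FCZ1}, \cite{KRS}. Our starting point is the note \cite{P2}, in which Phung proves the bound $\exp(e^{C/\varepsilon})$ for $n=1$ and $g(s)=o(|s|\sqrt{\ln|s|})$.

These methods treat the nonlinearity as a potential and do not reach powers. For focusing powers, the closest results are one-dimensional. Coron and Tr\'elat \cite{CT} steer, in large time, between steady states in the same connected component. L\"u and Wang \cite{LW} prove small-time global exact boundary controllability to trajectories for $\partial_tu-\partial_{xx}u=u^3$. They also use large oscillating solutions, but their proof relies on counting zeros on an interval.

\bigskip

Here we assume
\begin{equation}
n\ge2,\qquad p>1,\qquad (n-2)p<n+2, \tag{1.1}
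\end{equation}
and we study
\begin{equation}
\left\{\begin{array}{ll}
\partial_tu-\Delta u=|u|^{p-1}u+h\cdot1_\omega&\text{in }\Omega\times(0,T),\\
u=0&\text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=0&\text{in }\Omega.
\end{array}\right. \tag{1.2}
\end{equation}
A control $h\in L^\infty(\omega\times(0,T))$ is called admissible if the solution exists and is bounded on $[0,T]$.

\head{Theorem 1}\textit{Assume (1.1) and $n\ge3$. If $n\ge4$, let $K=\overline\Omega$. If $n=3$, let $K\subset\overline\Omega$ be a compact set such that some fixed line is not parallel to the normal of $\partial\Omega$ at any point of $K\cap\partial\Omega$. There is $k>0$, depending only on $\Omega,\omega,T,p,K$, with the following property. For every $u_d\in H_0^1(\Omega)$ vanishing outside $K$ and every $\varepsilon\in(0,1]$, there is an admissible control $h$ for (1.2) such that}
\[
\|u(\cdot,T)-u_d\|_{L^2(\Omega)}\le\varepsilon,\qquad
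\|h\|_{L^\infty}+\|u\|_{L^\infty}\le\Big(\frac{2+\|u_d\|_{H_0^1(\Omega)}}{\varepsilon}\Big)^{k}.
\]

\head{Theorem 2}\textit{Assume (1.1).}

\textit{(i) For every $u_d\in C(\overline\Omega)$ vanishing on $\partial\Omega$ and every $\varepsilon>0$, there is an admissible control for (1.2) such that $\|u(\cdot,T)-u_d\|_{L^\infty(\Omega)}\le\varepsilon$.}

\textit{(ii) Let $\overline u$ be a bounded solution of the first two lines of (1.2), with any bounded control and any bounded initial datum. There is an admissible control for (1.2) such that $u(\cdot,T)=\overline u(\cdot,T)$. In particular, every bounded steady state can be reached from rest in every time.}

\head{Remark}For $n=3$, any compact subset of $\Omega$ is allowed as $K$. So is $\overline\Omega$ minus any open neighbourhood of the critical points of a height function on $\partial\Omega$. By Sard's theorem, these points are finite in number for almost every direction. Both theorems extend to any initial datum that a bounded control can bring to zero, with a bounded solution, before time $T$. The bounds for that first phase must then be added. We make no claim for arbitrary large initial data.

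\bigskip

Several tools below are borrowed. Forward self-similar solutions and their variational structure come from \cite{HW} and \cite{EK}, and perturbations of such solutions are constructed in \cite{CDNW}. We use the potential well of \cite{PS}, the doubling argument of \cite{PQS}, the Liouville theorem of \cite{Q}, convex weights in time as in \cite{AN}, and the Dirichlet quotient as in \cite{BT} and \cite{P1}. Passing through a large auxiliary trajectory is in the spirit of Coron's return method \cite{C}.

\section{Proof of the Theorems}

There are seven steps. We set
\[
f(s)=|s|^{p-1}s,\qquad \alpha=\frac2{p-1},\qquad \sigma=2\alpha+2-n,\qquad r_*=\sqrt{2\sigma}.
\]
Note that $\sigma>0$ by (1.1). We write $\mathcal Pu=\partial_tu-\Delta u-f(u)$. The solution of $\mathcal Pu=0$ in $\Omega$ with zero boundary values and initial datum $\varphi$ is denoted by $S(t)\varphi$.

We shall often use the following consequence of Gronwall's lemma. Let $Z$ and $\mathcal PZ$ be bounded on $\Omega\times[t_1,t_2]$, with $Z=0$ on $\partial\Omega$, and let $\beta(t)=p(1+\|Z(t)\|_\infty)^{p-1}$. An uncontrolled solution $u$ given at time $t_1$ exists up to $t_2$ and satisfies
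\begin{equation}
\|u-Z\|_\infty\le e^{\int_{t_1}^{t_2}\beta}\|u(t_1)-Z(t_1)\|_\infty+\int_{t_1}^{t_2}e^{\int_t^{t_2}\beta}\|\mathcal PZ(t)\|_\infty\,dt, \tag{2.1}
\end{equation}
provided that the right-hand side is less than $1$.

\head{Step 1}A self-similar profile concentrated near a circle. If $u(x,t)=t^{-\alpha/2}w(x/\sqrt t,\ln t)$, the equation $\mathcal Pu=0$ becomes
\[
\partial_sw=\mathcal Aw+f(w),\qquad \mathcal A=\Delta+\tfrac12y\cdot\nabla+\tfrac\alpha2 .
\]
The operator $\mathcal A$ is symmetric for the measure $d\mu=e^{|y|^2/4}dy$. Write $y=(r\cos\theta,r\sin\theta,y')$ with $y'\in\R^{n-2}$. For a large integer $m$, put $y_*=(r_*,0,0)$ and
\[
\Gamma_*=\{r=r_*,\ y'=0\},\quad D=\{\dist(y,\Gamma_*)<r_*/2\},\quad \Sigma=D\cap\{0<\theta<\pi/m\},
\]
\[
Q(w)=\int_\Sigma\big(|\nabla w|^2-\tfrac\alpha2w^2\big)d\mu,\qquad P(w)=\int_\Sigma|w|^{p+1}d\mu .
\]
Until further notice, the positive constants $C,c$ depend only on $n$ and $p$.

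\head{Lemma 1}\textit{For $m$ large there is a solution of $\mathcal AW+f(W)=0$ in $D$, zero on $\partial D$, positive in $\Sigma$ and odd across the hyperplanes $\theta\in\frac\pi m\mathbb Z$, such that $\|W\|_{C^j}\le Cm^{\alpha+j}$ for $j\le2$ and}
\begin{equation}
cm^\sigma\le Q(W)=P(W)\le Cm^\sigma,\qquad \frac{P(w)}{P(W)}\le\Big(\frac{Q(w)}{Q(W)}\Big)^{\frac{p+1}2}\quad\forall w\in H_0^1(\Sigma). \tag{2.2}
\end{equation}
\textit{If $y_m\in\Sigma$ is a maximum point of $W$ and $Y$ is its orbit under these reflections, then}
\begin{equation}
|W(y)|\le Cm^\alpha e^{-cm\dist(y,Y)},\qquad |y_m-y_*|\le Cm^{-1/4}. \tag{2.3}
\end{equation}
\textit{Finally, with $B=\Sigma\cap B(y_m,C/m)$, there is a Lipschitz function $\zeta\in H_0^1(B)$ such that}
\begin{equation}
0\le\zeta\le1,\quad \int\zeta^2d\mu\ge cm^{-n},\quad Q(\zeta)-p\int W^{p-1}\zeta^2d\mu\le-cm^2\int\zeta^2d\mu. \tag{2.4}
\end{equation}

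\noindent Proof. Poincar\'e's inequality in $\theta$ shows that, on $H_0^1(\Sigma)$, the form $Q$ is comparable to the Dirichlet integral and $Q(w)\ge c_1m^2\int w^2d\mu$. Let $\gamma=\frac{p-1}{p+1}$. The infimum of $Q/P^{2/(p+1)}$ is comparable to $m^{\sigma\gamma}$. Indeed, the Gagliardo--Nirenberg inequality gives the lower bound, and a test function supported in a ball of radius $c/m$ gives the upper bound. By (1.1) the infimum is attained. A multiple $W$ of a non-negative minimizer solves the equation, is positive, and satisfies (2.2). We extend it to $D$ by odd reflection.

The functions $m^{-\alpha}W(\cdot/m)$ are uniformly bounded in $H^1$ on unit balls, since such a ball meets a bounded number of dilated sectors. The subcritical bootstrap and Schauder estimates give the $C^j$ bounds. From $Q(W)=P(W)$ we also get $W(y_m)^{p-1}\ge c_1m^2$.

For a Lipschitz function $\chi$, testing the equation with $\chi^2W$ gives
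\begin{equation}
Q(\chi W)=\int_\Sigma\big(\chi^2W^{p-1}+|\nabla\chi|^2\big)W^2d\mu. \tag{2.5}
\end{equation}
Suppose that $y\in\Sigma$ and $W(y)^{p-1}\ge c_1m^2/4$. Let $\chi$ be a cut-off equal to $1$ on $B(y,\Lambda/m)$ and supported in $B(y,2\Lambda/m)$. The gradient bound gives $\int_\Sigma\chi^2W^{p+1}d\mu\ge cm^\sigma$. Hence, for a large fixed $\Lambda$,
\[
Q(\chi W)-p\int_\Sigma W^{p-1}(\chi W)^2d\mu\le(C\Lambda^{-2}-c)m^\sigma\le-\tfrac c2m^\sigma .
\]
For $y=y_m$ this gives (2.4), with $\zeta=1_\Sigma\chi W/\|W\|_\infty$. By minimality, the form $Q(w)-p\int W^{p-1}w^2d\mu$ is non-negative on the hyperplane $\int_\Sigma W^pw\,d\mu=0$. It cannot be negative on two functions with disjoint supports. Therefore $W^{p-1}<c_1m^2/4$ in $\Sigma\setminus B(y_m,5\Lambda/m)$.

Now take $\chi=\exp(\frac12\sqrt{c_1}\,m|y-y_m|)$ in (2.5). We obtain $\int_\Sigma\chi^2W^2d\mu\le Cm^{\sigma-2}$. Local elliptic estimates at scale $1/m$ then give the first part of (2.3).

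To locate $y_m$, cut $1_\Sigma W$ off at distance $m^{-1/2}$ from $y_m$. By (2.5), this changes the quotient $Q/P^{2/(p+1)}$ by a factor $1+O(e^{-c\sqrt m})$. Transport the resulting function by the similarity $y\mapsto\frac{r_*}{r_m}(y-(0,0,y_m'))$, where $r_m$ and $y_m'$ are the coordinates of $y_m$. This similarity preserves the wedge $0<\theta<\pi/m$ and sends $y_m$ to $\Gamma_*$, so the new function belongs to $H_0^1(\Sigma)$. The quotient is multiplied by
\[
\big(1+O(m^{-1/2})\big)\big(G(y_*)/G(y_m)\big)^{\gamma},\qquad G(y)=r^{-\sigma}e^{|y|^2/4}.
\]
Minimality gives $\ln G(y_m)\le\ln G(y_*)+Cm^{-1/2}$. The function $\ln G$ is uniformly convex in $(r,y')$, with minimum at $(r_*,0)$. This proves the second part of (2.3). \hfill$\square$

\head{Step 2}Rings and their extinction. Let $w$ solve $\partial_sw=\mathcal Aw+f(w)$ in $D$, with zero boundary values and $w(0)=(1-e^{-m})W$. It has the symmetries of $W$. By comparison, $0\le w\le W$ in $\Sigma$, and hence $|\nabla w|\le Cm^{\alpha+1}$. We claim that there is $s_1\in(0,C/m]$ such that
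\begin{equation}
\|W-w(s)\|_\infty\le e^{-\sqrt m}\ \ (s\le s_1),\qquad
\|w(s)\|_\infty\le e^{C\sqrt m-cm^2(s-s_1)}\ \ (s\ge s_1). \tag{2.6}
\end{equation}

Let $\mathcal E=\frac12Q-\frac1{p+1}P$, and put $E(s)=\mathcal E(w)/\mathcal E(W)$ and $q(s)=Q(w)/Q(W)$. By (2.2),
\[
\Theta(q)\le E\le Cq,\qquad\text{where }\ \Theta(q)=\frac{(p+1)q-2q^{(p+1)/2}}{p-1}.
\]
The function $E$ is non-increasing, $1-E(0)\ge ce^{-2m}$ and $\Theta(1)=1$. Thus $q<1$ for all $s$. On $[0,1]$ we have $\Theta(q)\ge q$ and $1-\Theta(q)\le C(1-q)^2$. Moreover,
\[
-\int_\Sigma w\,\partial_sw\,d\mu=Q(w)-P(w)\ge c\,Q(W)q(1-q),\qquad \int_\Sigma w^2d\mu\le Cm^{-2}Q(W)q .
\]
The Cauchy--Schwarz inequality gives
\[
-E'=\mathcal E(W)^{-1}\int_\Sigma|\partial_sw|^2d\mu\ge cm^2q(1-q)^2\ge cm^2E(1-E).
\]
So $\ln\frac E{1-E}$ decreases at a rate at least $cm^2$.

A function $g$ vanishing on $\partial\Sigma$, with $|\nabla g|\le Cm^{\alpha+1}$, satisfies $\|g\|_\infty^{n+2}\le m^C\int_\Sigma g^2d\mu$. It follows that $\|w(s)\|_\infty\le e^{Cm-cm^2s}$. Hence there is a first time $s_1\le C/m$ at which $\|W-w\|_\infty=e^{-\sqrt m}$. Then
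\[
e^{-C\sqrt m}\le\int_\Sigma|w(s_1)-w(0)|^2d\mu\le s_1\mathcal E(W)(1-E(s_1)).
\]
Integrating the differential inequality from $s_1$ proves (2.6). We set $w(s)=w(0)$ for $s<0$.

\bigskip

Fix $a_*\in(0,1]$. From now on, $C$, $c$ and the meaning of ``$m$ large'' may also depend on $\Omega$ and $a_*$. The letters $C_0,c_0$ denote constants depending only on $n$ and $p$. All of them may change from line to line.

A \emph{ring} is given by an isometry $\mathcal I$ of $\R^n$, an age $a\in[a_*,1]$ and a lifetime $\tau\in[a_*,1]$. Its position at time $t$ and its \emph{mark} are
\[
\Gamma(t)=\mathcal I(\sqrt{t+a}\,\Gamma_*),\qquad x_*=\mathcal I(\sqrt{\tau+a}\,y_*)\in\Gamma(\tau).
\]
Thus $\Gamma(\tau)$ can be any circle of radius $r_*\sqrt{\tau+a}$, and $x_*$ can be any point on it. We attach to the ring the variables
\[
y=\frac{\mathcal I^{-1}x}{\sqrt{t+a}},\qquad s=s_1+\ln\frac{t+a}{\tau+a}.
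\]
Let $\chi_m(y)$ be a cut-off equal to $1$ within distance $m^{-1/5}$ of $\Gamma_*$ and to $0$ beyond distance $2m^{-1/5}$. Define, on $\R^n$,
\[
U(x,t)=(t+a)^{-\alpha/2}\chi_m(y)W(y),\qquad V(x,t)=(t+a)^{-\alpha/2}\chi_m(y)w(y,s).
\]
Where $\chi_m$ varies, (2.3) and interior estimates give $|w|+|\nabla w|\le e^{-cm^{4/5}}$. Consequently $V(0)=(1-e^{-m})U(0)$ and, for $0\le t\le\tau+1$,
\begin{equation}
\begin{array}{ll}
|V|\le Cm^\alpha,&|\mathcal PV|\le e^{-cm^{4/5}},\\[2pt]
|V-U|\le Ce^{-\sqrt m}\ \ (t\le\tau),\quad&|V|\le e^{C\sqrt m-cm^2(t-\tau)}\ \ (t\ge\tau).
\end{array} \tag{2.7}
\end{equation}

\head{Step 3}Leaving a prescribed mass at the mark. We add to $V$ a non-negative solution of
\begin{equation}
\partial_tz-\Delta z=f(V+z)-f(V)\quad\text{in }\R^n. \tag{2.8}
\end{equation}
The right-hand side equals $bz$, with $0\le b\le p(|V|+z)^{p-1}$. We rely on the following result.

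\head{Theorem (Quittner \cite[Theorem 1]{Q})}\textit{If $p>1$ and $(n-2)p<n+2$, the equation $\partial_tz-\Delta z=z^p$ has no positive classical solution on $\R^n\times\R$.}

\head{Lemma 2}\textit{There is $C_*=C_*(n,p)$ such that, for any bounded function $V$, every bounded solution $z\ge0$ of (2.8) on $\R^n\times(t_1,t_2)$ satisfies}
\[
\|z(t)\|_\infty^{p-1}\le C_*\Big(\|V\|_\infty^{p-1}+\frac1{t-t_1}+\frac1{t_2-t}\Big).
\]

\noindent Proof. Put $H(t)=\|z(t)\|_\infty^{p-1}$, and suppose that the bound fails at $t$ with constant $4j$. If some $t'$ with $|t'-t|\le j/H(t)$ has $H(t')>2H(t)$, replace $t$ by $t'$ and repeat. The process stops because $z$ is bounded. All the intervals involved stay in $(t_1,t_2)$. At the final time $t$, rescale with length $H(t)^{-1/2}$ around a point where $z\ge\frac12\|z(t)\|_\infty$. We obtain solutions on $\R^n\times(-j,j)$ that are uniformly bounded and at least $1/2$ at the origin. The rescaled functions $V$ tend to zero as $j\to\infty$. A subsequence converges to a bounded non-zero solution $z\ge0$ of $\partial_tz-\Delta z=z^p$ on $\R^n\times\R$. It is positive by the strong maximum principle and forward uniqueness, which contradicts Quittner's theorem. \hfill$\square$

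\bigskip

We return to the function $V$ of Step 2. Put $\tau_\pm=\tau\pm m^{-5/4}$, and replace $V$ by $0$ for $t>\tau_+$.

\head{Lemma 3}\textit{There are $c_*=c_*(n,p)>0$ and $C_1=C_1(n,p,a_*)$ such that the following holds for $m$ large and $m^{-1/5}\le\ell\le1$. For each $M\in[0,c_*\ell^{n-\alpha}]$, equation (2.8) has a solution $z\ge0$ on $[\tau_-,\tau+\ell^2]$. It depends continuously on $M$ in $L^\infty$, vanishes for $M=0$, and satisfies:}
\begin{itemize}
\item[(a)] \textit{$z\le Cm^\alpha$ everywhere, $z\le e^{-cm^{3/4}}$ for $t\le\tau_-+m^{-2}$, and $z\le e^{-\sqrt m}$ for $t\le\tau-C_1m^{-3/2}$;}
\item[(b)] \textit{$z\le\exp(-m^{5/4}|x-x_*|^2/16)$ for $t\le\tau_+$ and $|x-x_*|\ge m^{-1/5}$;}
\item[(c)] \textit{$|V|\le1$ and $z^{p-1}\le4C_*/(t-\tau)$ for $t\ge\tau+C_1m^{-3/2}$, and}
\[
z\le C_0(t-\tau)^{-\alpha/2}\exp\Big(-\frac{(|x-x_*|-\ell)_+^2}{16(t-\tau)}\Big)\quad\textit{for }t\ge\tau_+;
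\]
\item[(d)] \textit{$\int z(x,\tau+\ell^2)\,dx=M$ and $z(\cdot,\tau+\ell^2)\le C_0\ell^{-n}M$.}
\end{itemize}

\noindent Proof. Let $z_\lambda$ solve (2.8) with $z_\lambda(x,\tau_-)=\lambda\zeta(y)$. Let $I$ be the set of $\lambda\ge0$ for which $z_\lambda$ is bounded up to time $\tau+2\ell^2$. By comparison and continuous dependence, $I$ is a relatively open interval of $[0,\infty)$ containing $0$. We first prove (a), (b) and (c) for $z=z_\lambda$, for every $\lambda\in I$.

Lemma 2 gives $z\le Cm^\alpha$ on $[\tau_-+m^{-2},\tau+\ell^2]$. If $C_1$ is large, (2.7) gives $|V|\le1$ after time $\tau+\frac12C_1m^{-3/2}$. Applying Lemma 2 from that time gives the first part of (c).

Let $\zeta'$ be a rotation of $\zeta$ by a multiple of $2\pi/m$. We claim that, for $\tau_-\le t'\le\tau$,
\begin{equation}
z(\cdot,t')\ge\lambda'\zeta'(y)\quad\Longrightarrow\quad\lambda'\le Cm^\alpha e^{-cm^2(\tau-t')}. \tag{2.9}
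\end{equation}
Indeed, consider $\tilde z=(t+a)^{\alpha/2}z$ on the corresponding rotation of $B$, for $s\le s_1$. By convexity and (2.6),
\[
\partial_s\tilde z-\mathcal A\tilde z\ge pw^{p-1}\tilde z\ge(pW^{p-1}-1)\tilde z .
\]
Let $L'$ be the Dirichlet realization of $\mathcal A+pW^{p-1}-1$ on this set. By (2.4) and Jensen's inequality for its spectral measure, $\int\zeta'e^{sL'}\zeta'd\mu\ge cm^{-n}e^{cm^2s}$ for $s\ge0$. On the other hand, $\int\zeta'\tilde z\,d\mu\le Cm^{\alpha-n}$ at $t=\tau$. Comparison proves (2.9).

With $t'=\tau_-$ we find $\lambda\le e^{-cm^{3/4}}$. So $I$ is bounded, and the first two assertions of (a) follow.

Suppose that $\|z(t)\|_\infty$ first reaches $e^{-\sqrt m}$ at a time $t'\le\tau-C_1m^{-3/2}$. Up to that time, $b\le1$ wherever $\dist(y,Y)\ge m^{-1/2}$. By the maximum principle, $z(x'',t'')\ge\frac12e^{-\sqrt m}$ at some point with $\dist(y,Y)\le m^{-1/2}$ and $\tau_-+m^{-2}<t''\le t'$. Let $H$ solve the linear heat equation on $\R^n$ and equal $z$ at time $t''-m^{-2}$. Since $0\le b\le Cm^2$, we have $z\ge H$ and $H(x'',t'')\ge ce^{-\sqrt m}$. The formula for the heat kernel gives
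\[
H(x,t''+m^{-3/2})\ge cm^{-n/4}e^{-m^{3/2}|x-x''|^2/4}H(x'',t'').
\]
Hence $z\ge e^{-C\sqrt m}\zeta'$ at time $t''+m^{-3/2}$, for some $\zeta'$, with $C$ independent of $C_1$. This contradicts (2.9) if $C_1$ is large, and (a) is proved.

For $t\le\tau_+$, the bound $b\le Cm^2$ gives
\[
z(t)\le e^{Cm^{3/4}}e^{(t-\tau_-)\Delta}1_{B(x_*,Cm^{-1/4})}.
\]
This implies (b), because $t-\tau_-\le2m^{-5/4}$ and $m^{5/4}|x-x_*|^2\ge m^{17/20}$ in the region concerned.

To finish (c), fix a unit vector $\mathbf e$ and put $\varrho=(x-x_*)\cdot\mathbf e-\ell$. The function
\[
A(t-\tau)^{-\alpha/2}e^{-\varrho^2/(16(t-\tau))}
\]
is a supersolution for $\partial_t-\Delta-4C_*/(t-\tau)$ in the region $\varrho\ge C_0\sqrt{t-\tau}$, if $C_0$ is large. For $A=A(n,p)$ large, it dominates $z$ on the lateral boundary by the first part of (c), and at $t=\tau_+$ by (b). We compare and take all directions $\mathbf e$. In the remaining region, the first part of (c) already gives the bound.

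Finally, let $M(\lambda)=\int z_\lambda(x,\tau+\ell^2)dx$. It is continuous and strictly increasing on $I$, and $M(0)=0$. The mass of $z_\lambda$ does not decrease in time, and $b\le C_0\ell^{-2}$ on $[\tau+\ell^2/2,\tau+\ell^2]$. Therefore $z_\lambda(\tau+\ell^2)\le C_0\ell^{-n}M(\lambda)$.

Suppose that $M(\lambda)\le c_*\ell^{n-\alpha}$ on all of $I$. For $c_*$ small, comparison with $\dot z=z^p$ gives $z_\lambda\le\ell^{-\alpha}$ on $[\tau+\ell^2,\tau+2\ell^2]$. The $z_\lambda$ are then uniformly bounded, so $\sup I\in I$. This is impossible since $I$ is relatively open. We can therefore invert $\lambda\mapsto M(\lambda)$ on $[0,c_*\ell^{n-\alpha}]$. \hfill$\square$

\head{Step 4}The linearized equation around several rings. Consider finitely many rings with a common lifetime $\tau$, and index their data by $j$. The family is \emph{$d$-separated} if, at each time $t\in[0,\tau]$, the $d$-neighbourhoods of the circles $\Gamma_j(t)$ are pairwise disjoint and contained in $\Omega$. We take $d\le1$. After multiplying $d$ by a constant, we may also assume $d\le r_*\sqrt{a_*}/4$. We choose
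\begin{equation}
m=\lceil Cd^{-24}\rceil \tag{2.10}
\end{equation}
with $C$ large, and put $\tau'=\tau-C_1m^{-3/2}$ and $\Pi=p\sum_j|U_j|^{p-1}$. No constant below depends on the number of rings.

Solving the linearized equation forward would lose a factor $e^{Cm^2}$. The loss is far smaller if the initial datum may be adjusted near the circles.

\head{Lemma 4}\textit{There is a linear map $\mathbf R$ on $L^\infty(\Omega\times(0,\tau'))$ such that $v=\mathbf Rg$ solves $\partial_tv-\Delta v-\Pi v=g$ with zero boundary values, $v(0)$ is supported in the $d$-neighbourhood of $\bigcup_j\Gamma_j(0)$, and}
\[
\|v\|_\infty+\|v(0)\|_{C^2}\le e^{Cm^{1/4}}\|g\|_\infty .
\]

\noindent Proof. Let $\nu=m^{1/4}$, and let $\wn v$ be the space-time $L^2$ norm of $e^{-\nu t}v$. Put
\[
\mathcal T_j(i)=\{(x,t):\dist(x,\Gamma_j(t))<id/10\}.
\]
The potential $\Pi$ is supported in $\bigcup_j\mathcal T_j(1)$. Given $g\in L^2$, set $g_j=g1_{\mathcal T_j(3)}$, extended by zero for $t<0$, and $g_0=g-\sum_jg_j$.

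We first solve $\partial_tv_j-\Delta v_j-p|U_j|^{p-1}v_j=g_j$ in the moving domain $\mathcal I_j(\sqrt{t+a_j}\,D)$, for $-a_*/2<t<\tau'$. This domain contains $\mathcal T_j(10)$. In the variables $(y,s)$ the equation reads $\partial_s\tilde v-L\tilde v=\tilde g$. Here $L=\mathcal A+p|\chi_mW|^{p-1}$, with Dirichlet conditions on $D$, is self-adjoint and independent of $s$. The weight becomes $e^{-H(s)}$, where $H(s)=\nu t$ is convex in $s$.

For each eigenvalue $\gamma$ of $L$, let $s_\gamma$ maximize $\gamma s-H(s)$ on the closed time interval. Define the corresponding coefficient of $\tilde v$ by
\[
\tilde v_\gamma(s)=\int_{s_\gamma}^se^{\gamma(s-s')}\tilde g_\gamma(s')\,ds'.
\]
By concavity, $\gamma s-H(s)\le\gamma s'-H(s')$ whenever $s'$ lies between $s_\gamma$ and $s$. Thus $|e^{-H}\tilde v_\gamma|\le\int|e^{-H}\tilde g_\gamma|\,ds'$, and $\wn{v_j}\le C\wn{g_j}$. For $t\le0$ only the finitely many positive eigenvalues contribute, so $v_j$ is an ordinary energy solution.

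In $\mathcal T_j(10)\setminus\mathcal T_j(3)$, the function $v_j$ solves the homogeneous heat equation. Let $\eta$ be a cut-off supported there and vanishing near $t=-a_*/2$, with $|\partial_t\eta|+|\nabla\eta|^2\le Cd^{-2}$. Multiplication by $e^{-2\nu t}\eta^2v_j$ gives
\[
\nu\wn{\eta v_j}^2+\wn{\eta\nabla v_j}^2\le Cd^{-2}\wn{1_{\supp\eta}v_j}^2 .
\]
Take a cut-off $\chi_j$ equal to $1$ on $\mathcal T_j(6)$ and supported in $\mathcal T_j(7)$. Applying the last estimate twice, with nested cut-offs, we find on $(0,\tau')$ that
\[
\wn{[\partial_t-\Delta,\chi_j]v_j}\le Cd^{-3}\nu^{-1/2}\wn{g_j}.
\]

Next, let $v_0$ solve the Dirichlet heat equation in $\Omega$, without potential, with source $g_0$ and zero initial datum. Then $\nu\wn{v_0}+\nu^{1/2}\wn{\nabla v_0}\le C\wn{g_0}$. Take a cut-off $\chi_0$ equal to $0$ on $\bigcup_j\mathcal T_j(1)$ and to $1$ outside $\bigcup_j\mathcal T_j(2)$. For $\mathbf R_0g=\chi_0v_0+\sum_j\chi_jv_j$, the disjointness of the tubes gives
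\[
(\partial_t-\Delta-\Pi)\mathbf R_0g=g+\mathbf Kg,\qquad\wn{\mathbf Kg}\le Cd^{-3}\nu^{-1/2}\wn g\le\tfrac12\wn g,
\]
where we used (2.10). We set $\mathbf R=\mathbf R_0(1+\mathbf K)^{-1}$. Then $\|v\|_{L^2}\le Ce^\nu\|g\|_\infty$.

For $t\le0$, each $v_j$ solves a homogeneous equation whose potential is $O(m^2)$ and has a H\"older norm at most $m^C$. Interior estimates at scale $1/m$ give $\|v(0)\|_{C^2}\le m^C\|g\|_\infty$. Heat smoothing over times of order $m^{-2}$ gives $\|v\|_\infty\le m^C(\|v(0)\|_\infty+\|g\|_\infty+\|v\|_{L^2})$. \hfill$\square$

\head{Step 5}Gluing. Fix
\[
k_1=(n+4)p,\qquad k_0=n+5+\frac{(n+2)(k_1+2)}4+\frac{n+2}\alpha .
\]
For $N\ge N_*$, put
\[
\delta=N^{-k_0},\qquad\ell=\delta/N,\qquad t_N=N^{-k_1}.
\]
The threshold $N_*$ is large and depends only on $n,p,\Omega$, not on $a_*$.

Let $Q_1,\dots,Q_J\subset\Omega$ be distinct cubes of the grid $\delta\mathbb Z^n$. A family of $J$ rings \emph{marks} these cubes if the mark $x_j$ of the $j$-th ring is within $\delta/4$ of the centre of $Q_j$. Assume that we have such a family, and that it is $d$-separated with $d\le\ell$.

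Let $\eta_j$ be a cut-off equal to $1$ on $B(x_j,\delta/8)$ and supported in $B(x_j,\delta/4)\subset Q_j$. For $|M|\le c_*\ell^{n-\alpha}$, let $z_j$ be given by Lemma 3 with mass $|M|$, and put
\[
F_j(M)=\operatorname{sign}(M)\,\eta_j\,z_j(\cdot,\tau+\ell^2).
\]
This function depends continuously on $M$. By (c) and (d),
\begin{equation}
\|F_j(M)\|_\infty\le C_0\ell^{-n}|M|,\qquad\Big|\int F_j(M)-M\Big|\le e^{-c_0N^2}. \tag{2.11}
\end{equation}

\head{Lemma 5}\textit{If $|M_j|\le c_*\ell^{n-\alpha}$ for all $j$, there is $\varphi\in C_c^2(\Omega)$, supported in the $d$-neighbourhood of $\bigcup_j\Gamma_j(0)$, such that}
\[
\|\varphi\|_{C^2}+\sup_{t\le\tau+\ell^2}\|S(t)\varphi\|_\infty\le Cm^{\alpha+2},\qquad
\Big\|S(\tau+\ell^2)\varphi-\sum_jF_j(M_j)\Big\|_\infty\le e^{-c_0N^2}.
\]

\noindent Proof. Let $\vartheta(t)$ be a cut-off equal to $0$ before $\tau_-$ and to $1$ after $\tau_-+m^{-2}$. Let $\eta_j'$ be a cut-off equal to $1$ on $B(x_j,2m^{-1/5})$ and supported in $B(x_j,3m^{-1/5})$. On $[0,\tau_+]$ put
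\[
Z=\sum_j\pm(V_j+\vartheta\eta_j'z_j),
\]
where the signs are those of the $M_j$, and $+$ if $M_j=0$. The summands have disjoint supports in $\Omega$. By (2.7), (a), (b) and interior gradient estimates,
\[
|\mathcal PZ|\le\epsilon_m:=e^{-cm^{3/4}}.
\]

On $[0,\tau']$ we have $|Z-\sum\pm U_j|\le Ce^{-\sqrt m}$. Since $f'$ is locally H\"older continuous, $|f'(Z+v)-\Pi|\le e^{-c\sqrt m}$ whenever $|v|\le\sqrt{\epsilon_m}$. By Lemma 4, the map
\[
v\longmapsto\mathbf R\big(f(Z+v)-f(Z)-\Pi v-\mathcal PZ\big)
\]
is a contraction of the ball $\|v\|_\infty\le\sqrt{\epsilon_m}$. Its fixed point gives an uncontrolled solution $u=Z+v$ on $[0,\tau']$. The function $\varphi=u(0)$ has the required support and $C^2$ bound.

On $[\tau',\tau_+]$ we apply (2.1). We have $\beta\le Cm^2$ for $|t-\tau|\le C_1m^{-3/2}$, and $\beta\le C_0/(t-\tau)$ afterwards. Hence $\int\beta\le C\sqrt m$, and $\|u-Z\|_\infty\le e^{-cm^{3/4}}$ up to time $\tau_+$.

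On $[\tau_+,\tau+\ell^2]$ we use $\tilde Z=\sum\pm\eta_jz_j$ instead. By (2.7) and (b), it differs from $u$ at time $\tau_+$ by at most $e^{-cm^{3/4}}$. By (b), (c) and gradient estimates on parabolic cylinders of radius $\frac12\sqrt{t-\tau}$,
\[
\beta(t)\le\frac{C_0}{t-\tau},\qquad|\mathcal P\tilde Z|\le C_0(t-\tau)^{-1-\alpha/2}e^{-c_0\delta^2/(t-\tau)}.
\]
So (2.1) gives
\[
\|u-\tilde Z\|_\infty\le m^{C_0}e^{-cm^{3/4}}+C_0\int_0^{\ell^2}s^{-C_0}e^{-c_0\delta^2/s}ds .
\]
The first term is at most $e^{-N^2}$ if the constant in (2.10) is large, because $d\le1/N$. The second is at most $N^{C_0}e^{-c_0N^2}$, because $\delta/\ell=N$. \hfill$\square$

\head{Step 6}Choice of the masses by a fixed point method. The next generation of rings will be exponentially sensitive to errors. We therefore need exponential accuracy at a polynomial price.

\head{Proposition}\textit{Let $N\ge N_*$. Let $\psi\in C_c(\Omega)$ be non-zero, with $|\psi|\le N$ and $\dist(\supp\psi,\partial\Omega)\ge2/N$. Let $Q_1,\dots,Q_J$ be the cubes of the grid that meet the closed $1/N$-neighbourhood of $\supp\psi$. Suppose that they are marked by a $d$-separated family of rings, with $d\le\ell$. Then there is $\varphi\in C_c^2(\Omega)$, supported in the $d$-neighbourhood of $\bigcup_j\Gamma_j(0)$, such that}
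\[
\|S(\tau+\ell^2+2t_N)\varphi-S(2t_N)\psi\|_\infty\le e^{-N},
\]
\[
\|\varphi\|_{C^2}+\sup_{t\le\tau+\ell^2+2t_N}\|S(t)\varphi\|_\infty\le Cd^{-24(\alpha+2)}.
\]

\noindent Proof. The constants in this proof depend only on $n,p,\Omega$. Mollify the distance to $\supp\psi$ at scale $N^{-3}$, call the result $\tilde d$, and put $\rho=e^{-N^3\tilde d}$. Then $\rho\le1$ everywhere, $\rho\ge1/e$ on $\supp\psi$, and $\rho\le e^{1-N^2}$ outside $\bigcup Q_j$. Also $|\nabla\rho|\le N^3\rho$ and $|\Delta\rho|\le CN^6\rho$, and $\rho$ varies by a bounded factor on each cube.

Let $\rho_j=\int_{Q_j}\rho$ and $\Xi=\prod_j[-\rho_j,\rho_j]$. For $\xi\in\Xi$, put
\[
M_j=\int_{Q_j}\psi+\xi_j,\qquad F_\xi=\sum_jF_j(M_j),\qquad\hat\xi=\sum_j\delta^{-n}\xi_j1_{Q_j},\qquad r_\xi=F_\xi-\psi-\hat\xi .
\]
These masses are allowed, since $|M_j|\le4N\rho_j\le c_*\ell^{n-\alpha}$ by the choice of $k_0$. From (2.11),
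\begin{equation}
|F_\xi|+|r_\xi|\le CN^{n+1}\rho,\qquad\Big|\int_{Q_j}r_\xi\Big|\le e^{-cN^2}. \tag{2.12}
\end{equation}
By the choice of $k_1$, the solutions $S(t)F_\xi$ and $S(t)\psi$ are bounded by $N^{n+2}$ on $[0,2t_N]$. Their difference solves a linear heat equation with a potential $b_\xi$. This potential depends continuously on $\xi$, and $|b_\xi|\le1/t_N$. Let $\mathbf E_\xi$ be the solution operator of that equation at time $t_N$. Then
\[
S(t_N)F_\xi-S(t_N)\psi=\mathbf E_\xi(r_\xi+\hat\xi).
\]
Consider the set-valued map
\[
\mathbf H(\xi)=\{\xi'\in\Xi:\|\mathbf E_\xi(r_\xi+\hat\xi')\|_2\le e^{-2N}\}.
\]
It has convex values and a closed graph. We show that its values are non-empty.

For $\|g\|_2\le1$, let $G=\mathbf E_\xi^*g$ and let $G_j$ be the mean of $G$ on $Q_j$. The minimax theorem gives
\[
\min_{\xi'\in\Xi}\|\mathbf E_\xi(r_\xi+\hat\xi')\|_2=\sup_{\|g\|_2\le1}\Big(\int r_\xi G-\sum_j\rho_j|G_j|\Big).
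\]
Put $\Phi=\rho G\in H_0^1(\Omega)$. We use (2.12), the bound $\|G\|_2\le C$, and the $L^1$ Poincar\'e inequality on each cube. This gives
\begin{equation}
\begin{aligned}
\int r_\xi G-\sum_j\rho_j|G_j|&\le CN^{n+1}\delta\int\rho|\nabla G|-\|\Phi\|_1+e^{-cN^2}\\
&\le CN^{n+4}\delta\|\nabla\Phi\|_2-\|\Phi\|_1+e^{-cN^2}.
\end{aligned} \tag{2.13}
\end{equation}
We may assume $\Phi\ne0$. Let $\Phi(t)$ be $\rho$ times the adjoint solution with time reversed, so that $\Phi(0)=\rho g$ and $\Phi(t_N)=\Phi$. Since $t_N\le N^{-6}$,
\[
\|(\partial_t-\Delta)\Phi(t)\|_2\le C\big(t_N^{-1/2}\|\nabla\Phi(t)\|_2+t_N^{-1}\|\Phi(t)\|_2\big).
\]
For $t>0$, the quotient $\Lambda(t)=\|\nabla\Phi(t)\|_2^2/\|\Phi(t)\|_2^2$ therefore satisfies
\[
\Lambda'\le\frac{\|(\partial_t-\Delta)\Phi(t)\|_2^2}{2\|\Phi(t)\|_2^2}\le\frac C{t_N}\Big(\Lambda+\frac1{t_N}\Big),\qquad
\frac d{dt}\ln\|\Phi(t)\|_2\le-\frac\Lambda2+\frac C{t_N}.
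\]
The first inequality gives $\Lambda(t)\ge c\Lambda(t_N)-1/t_N$. The second then gives $\|\Phi\|_2\le Ce^{-ct_N\Lambda(t_N)}$.

If $t_N\Lambda(t_N)\ge N^2$, it follows that $\|\nabla\Phi\|_2\le Ct_N^{-1/2}e^{-cN^2}$. Otherwise, Nash's inequality gives
\[
\|\nabla\Phi\|_2\le C\Lambda(t_N)^{(n+2)/4}\|\Phi\|_1\le CN^{(n+2)(k_1+2)/4}\|\Phi\|_1 .
\]
In this case the choice of $k_0$ makes the first term on the right of (2.13) smaller than $\|\Phi\|_1$. In both cases (2.13) is at most $e^{-2N}$, so $\mathbf H(\xi)$ is non-empty.

By Kakutani's theorem there is $\xi\in\mathbf H(\xi)$. Smoothing on $[t_N,2t_N]$ yields
\[
\|S(2t_N)F_\xi-S(2t_N)\psi\|_\infty\le Ct_N^{-n/4}e^{-2N}.
\]
We take $\varphi$ from Lemma 5 with these masses, and conclude by (2.1) with $Z=S(\cdot)F_\xi$. \hfill$\square$

\head{Step 7}The relay. We construct the generations backwards in time, starting from a non-zero $\psi_0\in C_c(\Omega)$ and a large $N_0$. Given $\psi_i$ and $N_i$, we apply the Proposition with a family of rings described below, and call $\psi_{i+1}$ the resulting function $\varphi$. Write $\tau_i,d_i,\ell_i$ for the parameters of this generation. Put
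\[
T_0=2t_{N_0},\qquad T_{i+1}=T_i+\tau_i+\ell_i^2,\qquad A_i=1+\sup_{t\le T_i}\|S(t)\psi_i\|_\infty,
\]
and require
\begin{equation}
N_i\ge N_{i-1}+(p+1)A_i^p\qquad(i\ge1). \tag{2.14}
\end{equation}
We shall arrange that, after some number $L$ of generations,
\begin{equation}
\supp\psi_L\subset\omega,\qquad\sum_{i<L}\tau_i\le\tfrac14\min(1,T). \tag{2.15}
\end{equation}
Then $T_L\le\frac12\min(1,T)$ for $N_0$ large.

For $i\ge1$, apply (2.1) to $Z=S(\cdot)\psi_i$ on $[2t_{N_i},T_i]$. It shows that $S(t)\psi_{i+1}$ exists up to $T_{i+1}$, and that
\[
\|S(T_{i+1})\psi_{i+1}-S(T_i)\psi_i\|_\infty\le e^{-N_{i-1}-1}.
\]
For $i=0$ the Proposition bounds the same difference by $e^{-N_0}$. In all cases,
\begin{equation}
A_{i+1}+\|\psi_{i+1}\|_{C^2}\le A_i+Cd_i^{-24(\alpha+2)}. \tag{2.16}
\end{equation}

On $[0,T-T_L]$ we take $u=\frac t{T-T_L}\psi_L$ and $h=\mathcal Pu$, which is supported in $\omega$. Afterwards we take $h=0$. Then $u(T)=S(T_L)\psi_L$. With $e^{t\Delta}$ now denoting the Dirichlet heat semigroup, we obtain
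\begin{equation}
\begin{gathered}
\|u(T)-e^{T_0\Delta}\psi_0\|_\infty\le2e^{-N_0}+T_0(2N_0)^p\le1/N_0,\\
\|h\|_\infty+\|u\|_\infty\le C(A_L+\|\psi_L\|_{C^2})^p .
\end{gathered} \tag{2.17}
\end{equation}
It remains to place the rings. Constants may now depend also on $\omega$, $T$ and $K$.

\bigskip

\noindent\emph{The target in Theorem 1.} Let $A=(2+\|u_d\|_{H_0^1})/\varepsilon$ and $\kappa=c/A$, with $c$ small. Cut $u_d$ off near $\partial\Omega$ and mollify it, both at scale $\kappa$. By Hardy's inequality we get $\psi_0\in C_c^\infty(\Omega)$, supported within $\kappa$ of $K$ and at distance at least $\kappa$ from $\partial\Omega$, with
\[
\|\psi_0-u_d\|_2\le\varepsilon/2,\qquad\|\nabla\psi_0\|_2\le C\|u_d\|_{H_0^1},\qquad\|\psi_0\|_\infty\le A^C .
\]
If $\psi_0=0$, we take $h=0$. Otherwise let $N_0$ be a large fixed power of $A$. Since $\|e^{T_0\Delta}\psi_0-\psi_0\|_2\le\sqrt{T_0}\|\nabla\psi_0\|_2$, estimate (2.17) gives $\|u(T)-u_d\|_2\le\varepsilon$.

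We shall achieve (2.15) with $L$ and $a_*$ independent of $u_d$ and $\varepsilon$, and with $d=c\delta^{2n}$ in each generation. Take equality in (2.14). Then (2.16) gives $N_{i+1}\le N_i^C$, and (2.17) gives the bound $A^k$ of Theorem 1.

\bigskip

\noindent\emph{Leaving the boundary, $n\ge3$.} Let $d_\Omega$ be the signed distance to $\partial\Omega$, positive in $\Omega$. If $n=3$, choose coordinates in which the line in Theorem 1 is vertical, and let $\nabla'$ be the horizontal gradient. If $n\ge4$, let $\nabla'=\nabla$. There are $r_0,\gamma>0$ and a neighbourhood $K'$ of $K$ in $\overline\Omega$ such that $d_\Omega$ is smooth for $|d_\Omega|\le r_0$, and $|\nabla'd_\Omega|\ge2\gamma$ on $K'\cap\{d_\Omega<r_0\}$.

For $i=0$, the centre $x$ of each cube lies in $K'$ and has $d_\Omega(x)\ge1/(2N_0)$. Let $\mathbf e$ be the direction of $\nabla'd_\Omega(x)$ if $d_\Omega(x)<r_0/2$, and the first coordinate vector otherwise. Take the circle through $x$ with centre $x+R_0\mathbf e$, in a plane that is horizontal if $n=3$ and arbitrary if $n\ge4$.

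A point $x+v$ of the corresponding disc satisfies $|v|^2\le2R_0\,v\cdot\mathbf e$. If $d_\Omega(x)<r_0/2$ and $R_0$ is small, Taylor's formula therefore gives
\[
d_\Omega(x+v)\ge d_\Omega(x)+\gamma\,v\cdot\mathbf e .
\]
So every disc stays at distance at least $1/(2N_0)$ from $\partial\Omega$, and every centre lies in $K_1=\{d_\Omega\ge\gamma R_0\}$. We fix such an $R_0$, with $R_0^2/r_*^2\le\frac18\min(1,T)$.

\bigskip

\noindent\emph{Reaching $\omega$, $n\ge3$.} Fix a closed ball $B_\omega\subset\omega$ and a connected open set $\Omega'\Subset\Omega$ containing $K_1\cup B_\omega$. For $R$ small, each $x\in K_1$ is joined to $B_\omega$ inside $\Omega'$ by a path of at most $C/R$ edges of the lattice $x+2R\mathbb Z^n$.

Let $\mathbf e_1,\mathbf e_2,\dots$ run cyclically through the coordinate vectors, each being repeated twice in a row. A cycle of $2n$ moves $\pm R\mathbf e_i$ can follow any one edge, or return to its starting point. Hence there are $L\le C/R$ and sets $X_1=K_1,X_2,\dots,X_L\subset B_\omega$, the intermediate ones lying within $R$ of $\Omega'$, such that
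\[
x\in X_i\quad\Longrightarrow\quad x+R\mathbf e_i\in X_{i+1}\ \text{ or }\ x-R\mathbf e_i\in X_{i+1}.
\]
Fix $R\le R_0$ such that $5R$ is less than $\dist(\Omega',\partial\Omega)$ and $\dist(B_\omega,\partial\omega)$, and such that $LR^2/r_*^2\le\frac18\min(1,T)$. Put $\varrho=R/(L+1)$. All rings have the same age $a_*$, defined by $r_*\sqrt{a_*}=\varrho/3$. Their lifetimes are chosen so that the final radius is $R_0$ for $i=0$, and $R$ for $i\ge1$.

Each ring will be translated below by at most $\delta/4$. We check by induction that $\supp\psi_i$ lies within $i\varrho$ of $X_i$. For $N_0$ large this holds at $i=1$. If it holds at $i$, the centre $x$ of each cube is within $i\varrho+\varrho/3$ of $X_i$. We take the circle through $x$ with centre $x\pm R\mathbf e_i$, using the sign given by a nearby point of $X_i$. All these circles are taken parallel to one coordinate plane containing $\mathbf e_i$. Their discs stay within $4R$ of $\Omega'$. The initial radius is $\varrho/3$, and $\delta/4+d\le\varrho/3$. Hence $\supp\psi_{i+1}$ lies within $(i+1)\varrho$ of $X_{i+1}$. This proves (2.15).

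\bigskip

\noindent\emph{Separating the rings, $n\ge3$.} A generation has $J\le C\delta^{-n}$ rings. If $n=3$, they are all parallel to one coordinate plane. We translate the $j$-th ring by $j\delta/(4J)$ in the normal direction. The planes are then at mutual distance at least $\delta/(4J)$.

If $n\ge4$, we choose the translations one at a time in $B(0,\delta/4)$. Consider the translations that bring a ring within $2d$ of a given earlier ring at some time. They lie in the $2d$-neighbourhood of a Lipschitz image of $\Gamma_*\times\Gamma_*\times[0,\tau]$, a set of volume at most $Cd^{n-3}\le Cd$. An admissible translation therefore exists if $Jd\le c\delta^n$.

In both cases the family is $d$-separated with $d=c\delta^{2n}\le\ell$. This proves Theorem 1. Theorem 2(i) for $n\ge3$ follows from (2.17): choose $\psi_0\in C_c(\Omega)$ uniformly close to $u_d$, take $K=\supp\psi_0$, and let $N_0\to\infty$.

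\bigskip

\noindent\emph{Dimension two.} Choose $\psi_0$ in the same way, and fix $N_0$ so large that (2.17) gives the required accuracy. Join the centres $x_j^0$ of the corresponding squares to points of $\omega$ by pairwise disjoint simple polygonal arcs in $\Omega$. This is possible because removing finitely many points and disjoint compact polygonal arcs leaves $\Omega$ connected.

Take $R$ small compared with the distances between the arcs, from the arcs to $\partial\Omega$, and from their endpoints in $\omega$ to $\partial\omega$. Choose points $x_j^1,\dots,x_j^L$ within $2R$ of the $j$-th arc, with $|x_j^{i+1}-x_j^i|=R$ and with $x_j^L$ within $2R$ of its endpoint. By going back and forth at the end, we can use the same $L$ for all $j$, with $LR$ bounded as $R\to0$.

For $i=0$ we use the rings centred at $x_j^1$, marked at $x_j^0$, and of very small age. Then $\psi_1$ is supported in $\bigcup_jB(x_j^1,\varrho_1)$, with $\varrho_1$ as small as we wish.

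Suppose that $\psi_i$ is supported in $\bigcup_jB(x_j^i,\varrho_i)$, with $\varrho_i\le R/10$. For $N_i$ large, the squares near $x_j^i$ lie in $B(x_j^i,2\varrho_i)$. Choose their marks at distinct distances from $x_j^{i+1}$. Use rings centred at $x_j^{i+1}$, with lifetime $\tau_i=(R-3\varrho_i)^2/r_*^2$. Concentric rings then have distinct positive ages and never meet. So the Proposition applies for some $a_*>0$ and all small $d$. The squared initial radii are at most
\[
(R+2\varrho_i)^2-(R-3\varrho_i)^2\le10R\varrho_i,
\]
and we may take $\varrho_{i+1}=4\sqrt{R\varrho_i}$. We choose first $R$ with $LR^2/r_*^2\le\frac14\min(1,T)$, and then $\varrho_1$ so small that $\varrho_i\le R/10$ for all $i\le L$. This gives (2.15), and Theorem 2(i) is proved.

\bigskip

\noindent\emph{Exact targets.} We use the classical local exact controllability to trajectories (see \cite[Chapter I]{FI} and \cite{FCZ2}). For $f\in C^1(\R)$ and a bounded trajectory $\overline u$ with bounded control on $[T/2,T]$, every state close enough to $\overline u(T/2)$ in $L^\infty(\Omega)$ can be steered to $\overline u(T)$, with bounded control and bounded solution. By Theorem 2(i), we can reach such a state at time $T/2$. This proves Theorem 2(ii). \hfill$\square$

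\head{Remark}A power of $1/\varepsilon$ cannot be avoided in the bound of Theorem 1. Let $u_d$ be a multiple of $\chi(x)\sin(x_1/\varepsilon)$, with $\chi\in C_c^\infty(\Omega)$ fixed and $\|u_d\|_2=2\varepsilon$. As $\varepsilon\to0$, these targets are bounded in $H_0^1(\Omega)$, and their $H^{-3/2}(\R^n)$ norm is $O(\varepsilon^{5/2})$. If $\|h\|_\infty+\|u\|_\infty\le M$ with $M\ge1$, then $\|u(T)\|_{H^{3/2}}\le CM^p$. An error at most $\varepsilon$ forces $\int u(T)u_d\ge2\varepsilon^2$, and hence $M\ge c\varepsilon^{-1/(2p)}$. Our proof does not give the optimal exponent $k$. Nor does it give a polynomial cost for $n=2$, or for $n=3$ with $K=\overline\Omega$, because the rings must not cross.

\begin{thebibliography}{CDNW}

\bibitem[AN]{AN} S. Agmon, L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, Comm. Pure Appl. Math. 20 (1967), 207--229.

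\bibitem[BT]{BT} C. Bardos, L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, Arch. Rational Mech. Anal. 50 (1973), 10--25.

\bibitem[CDNW]{CDNW} T. Cazenave, F. Dickstein, I. Naumkin, F. B. Weissler, Perturbations of self-similar solutions, arXiv:1805.04466.

\bibitem[CEM]{CEM} S.-E. Chorfi, F. Et-Tahri, L. Maniar, Null controllability of the semilinear heat equation at the critical logarithmic growth, arXiv:2612.49259.

\bibitem[C]{C} J.-M. Coron, Control and Nonlinearity, American Mathematical Society, 2007.

\bibitem[CT]{CT} J.-M. Coron, E. Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations, SIAM J. Control Optim. 43 (2004), 549--569.

\bibitem[EK]{EK} M. Escobedo, O. Kavian, Variational problems related to self-similar solutions of the heat equation, Nonlinear Anal. 11 (1987), 1103--1133.

\bibitem[FPZ]{FPZ} C. Fabre, J.-P. Puel, E. Zuazua, Approximate controllability of the semilinear heat equation, Proc. Roy. Soc. Edinburgh Sect. A 125 (1995), 31--61.

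\bibitem[FCZ1]{FCZ1} E. Fern\'andez-Cara, E. Zuazua, The cost of approximate controllability for heat equations: the linear case, Adv. Differential Equations 5 (2000), 465--514.

\bibitem[FCZ2]{FCZ2} E. Fern\'andez-Cara, E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 17 (2000), 583--616.

\bibitem[FI]{FI} A. V. Fursikov, O. Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem[HW]{HW} A. Haraux, F. B. Weissler, Non-uniqueness for a semilinear initial value problem, Indiana Univ. Math. J. 31 (1982), 167--189.

\bibitem[KRS]{KRS} H. Koch, A. R\"uland, M. Salo, On instability mechanisms for inverse problems, arXiv:2012.01855.

\bibitem[LB]{LB} K. Le Balc'h, Small-time global null-controllability of slightly superlinear heat equations beyond the $3/2$-barrier, arXiv:2612.28706.

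\bibitem[LW]{LW} Q. L\"u, Y. Wang, Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation, arXiv:2612.36364.

\bibitem[PS]{PS} L. E. Payne, D. H. Sattinger, Saddle points and instability of nonlinear hyperbolic equations, Israel J. Math. 22 (1975), 273--303.

\bibitem[P1]{P1} K. D. Phung, Note on the cost of the approximate controllability for the heat equation with potential, J. Math. Anal. Appl. 295 (2004), 527--538.

\bibitem[P2]{P2} K. D. Phung, The cost of approximate controllability for semilinear heat equations in one space dimension, arXiv:math/0512331.

\bibitem[PQS]{PQS} P. Pol\'a\v cik, P. Quittner, Ph. Souplet, Singularity and decay estimates in superlinear problems via Liouville-type theorems. Part II: Parabolic equations, Indiana Univ. Math. J. 56 (2007), 879--908.

\bibitem[Q]{Q} P. Quittner, Optimal Liouville theorems for superlinear parabolic problems, Duke Math. J. 170 (2021), 1113--1136.

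\end{thebibliography}
\end{document}
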